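# A SHARP THRESHOLD BETWEEN COORDINATION AND STABILITY ON RANDOM NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A lottery with prescribed individual probabilities keeps neighbours together by correlating their decisions, and correlation makes totals fluctuate. We determine the best trade-off, over all joint distributions, on sparse random networks with households and communities and for arbitrary probabilities. The trade-off is a sharp threshold. Below a critical level of disagreement, the worst normalized variance of a linear aggregate is of order n, as if everyone shared one coin. At any fixed distance above it, this variance is bounded and every aggregate has Bernstein tails. The critical level is the disagreement of the best *deterministic* allocation that meets local quotas. On a random regular graph with probabilities one half, it is the minimum bisection. Thus exact marginals, stability, exponential tails and a fixed number of places together cost arbitrarily little coordination. The proof converts any allocation rule into a lottery in which the population splits into boundedly many panels, each served by independent coins. On random regular graphs of large degree, neither bounded blocks nor capped Gaussian rounding reaches the threshold.

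## 1 INTRODUCTION

Fair classifiers, allocation lotteries and experimental designs promise each individual a probability of an action (Hardt et al., 2016; Budish et al., 2013). Many joint distributions keep these promises, and an institution can choose among them to keep families or communities together (Ashlagi & Shi, 2014).

That choice is harder than finding one good allocation. A planner who wants to serve half of a network and separate few neighbours can compute a minimum bisection and toss a coin between its sides. Every probability is then correct, but one side is served entirely or not at all. A stable lottery must mix many good allocations, so different from one another that no subgroup moves in unison. One would expect this diversity to require many more separated pairs.

Anonymous (2026) formalized the question as a frontier: the least aggregate variance attainable at each level of disagreement. That paper finds the zero-excess end of the frontier on cycles up to constants, and the rates at positive excess for two placements on a cycle. For other graphs it gives a one-sided test, together with block and Gaussian implementations. It leaves open what the frontier is beyond cycles, whether its implementations reach it, and whether tail bounds or a fixed capacity make it worse.

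We answer these questions for sparse random networks. Cycles can be cut into small pieces at little cost, whereas random networks typically expand, so independent blocks lose a constant share of the edges. Their best allocations are ground states of spin glasses and have no known explicit description. Our argument needs no such description. We show that once a small share of the edges is redrawn, any allocation that meets local quotas becomes unpredictable, even to an observer who is told a positive fraction of its decisions.

We make three contributions. First, we locate the frontier: it falls from order n to order one at the cost of the best deterministic allocation with local quotas (Section 3). Second, we reduce the computation of a stable lottery to the computation of single allocations, and we extend the optimal lottery to a fixed number of places (Section 4). Third, on random regular graphs we give the whole frontier in terms of the isoperimetric profile and measure how far blocks and Gaussian rounding fall short (Section 5).

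## 2 Lotteries on random networks

We use the framework of Anonymous (2026). Let $V=\{1,\dots,n\}$ and $\mathbf p\in[0,1]^n$. An *implementation* $P$ is a distribution of $Z\in\{0,1\}^n$ with $\mathbb EZ=\mathbf p$. Put $v_i=p_i(1-p_i)$, assume $s_{\mathbf p}^2=\sum_iv_i>0$, and write $T_a=\sum_ia_i(Z_i-p_i)$ and $S_a=\sum_ia_i^2v_i$.

For a multigraph $G$ with $W$ edges, let $d_G(z)$ be the fraction of edges whose ends disagree under an *allocation* $z\in\{0,1\}^n$, and let $d_G(P)=\mathbb E\,d_G(Z)$. The floor $b_G(\mathbf p)$ is the average of $|p_i-p_j|$ over the edges, and the excess is $e_G(P)=d_G(P)-b_G(\mathbf p)$. Stability and the frontier are

$$\Lambda(P)=\frac1{s_{\mathbf p}^2}\max_{\|a\|_\infty\le1}\operatorname{Var}(T_a),\qquad K_{G,\mathbf p}(e)=\min\{\Lambda(P):e_G(P)\le e\}.\tag{1}$$

Always $1\le K_{G,\mathbf p}(e)\le n$.

Our networks consist of fixed households joined by random links.

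**Definition 1** (Random network). Fix an integer $\Delta\ge2$. A *layout* consists of a multigraph $H$ on $V$ and a nonempty set of coloured *stubs*, each attached to a vertex, subject to three conditions.

1. The components of $H$, called *households*, have at most $\Delta$ vertices.
2. Each vertex has at most $\Delta$ edges and stubs in total.
3. Colours are paired by an involution $c\mapsto c^*$. The colours $c$ and $c^*$ have the same number of stubs. This number is at least $n/\Delta$, and it is even if $c=c^*$.

A *link* is a pair of stubs with paired colours. The *random network* $G$ is $H$ together with a uniformly random partition of the stubs into links.

The model includes random regular graphs, random graphs with a given bounded degree sequence, and random lifts of a fixed graph. Colouring stubs by ordered pairs of communities gives block models with prescribed edge counts. The probabilities are arbitrary and may depend on the layout, but they are fixed before the links are drawn.

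Let $m$ be the number of links. We count loops and parallel edges in $W$, so $W\ge m\ge n/(2\Delta)$. With $L=2\Delta^2$,

$$|d_G(z)-d_G(z')|\le L\,\|z-z'\|_1/n .\tag{2}$$

All our optimal lotteries have the following form.

**Definition 2** (Panel implementation). An implementation has $\kappa$ *panels* if $V$ can be partitioned into $\kappa$ sets, some possibly empty, such that the decisions within each set are mutually independent.

Dependence between panels is unrestricted. Blocks of size at most $\kappa$ are a special case, obtained by placing the members of each block in different panels. Every $\kappa$-panel implementation has the guarantees known for blocks: for all $a\in\mathbb R^n$ and $u>0$,

$$\operatorname{Var}(T_a)\le\kappa S_a,\qquad \mathbb P\{|T_a|>u\}\le2\exp\Big\{-\frac{u^2}{2\kappa(S_a+\|a\|_\infty u/3)}\Big\}.\tag{3}$$

In particular $\Lambda(P)\le\kappa$. Appendix A recalls the proof.

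## 3 Where the frontier falls

We first define a benchmark that involves no lottery and show that it locates the frontier. We then explain how to attain it, and extend the threshold to networks whose fixed part is connected.

### 3.1 A deterministic benchmark

Let $B_0(i)$ be the household of $i$. Let the ball $B_{r+1}(i)$ consist of $B_r(i)$ and all households linked to it. Then $|B_r(i)|\le\Delta^{3r+1}$. When a radius $r$ is given, $\bar p_i=2^{-r}\lfloor2^rp_i\rfloor$ denotes the rounded probability.

**Definition 3** (Local quotas and critical excess). Vertices $i$ and $j$ have the same *$r$-type* if some isomorphism from $B_r(i)$ to $B_r(j)$ sends $i$ to $j$ and preserves household edges, coloured stubs, internal links and $\bar{\mathbf p}$. Let $\mathcal C_r$ be the partition of $V$ by $r$-type. An allocation $z$ meets the *radius-$r$ quotas* if

$$\sum_{i\in C}z_i=\Big\lfloor\sum_{i\in C}\bar p_i\Big\rfloor\qquad\text{for every }C\in\mathcal C_r .$$

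Let $D_r(G)$ be the least $d_G(z)$ among these allocations. With $r_n=\lfloor\log\log\log n\rfloor$, the *critical excess* is

$$e^*=D_{r_n}(G)-b_G(\mathbf p).$$

The quotas say that people with identical surroundings receive their share as a group. They promise nothing to any individual. In a random regular graph with constant probabilities, almost everyone has the same type, and the quotas essentially fix only the number of people served.

**Theorem 1** (Sharp threshold). *For every $\Delta$ and $\varepsilon\in(0,1)$ there are an integer $\kappa=\exp\{O_\Delta(\varepsilon^{-3})\}$ and constants $c>0$ and $n_0$ such that the following holds. For every layout with $n\ge n_0$ and every $\mathbf p$, with probability at least $1-\exp(-cn)$,*

$$K_{G,\mathbf p}(e)\ge cn\quad\text{for }0\le e\le e^*-\varepsilon,\qquad K_{G,\mathbf p}(e)\le\kappa\quad\text{for }e\ge e^*+\varepsilon .\tag{4}$$

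*The upper bound is attained by a $\kappa$-panel implementation, which satisfies (3).*

The theorem gives the order of the frontier at every budget outside an arbitrarily narrow window. Any budget that permits $\Lambda=o(n)$, a law of large numbers for aggregates, permits bounded $\Lambda$ and exponential tails after an arbitrarily small increase. Only local types can force large fluctuations. The exponentially many other aggregates in (1), including those chosen after seeing the network, impose no further cost.

The conclusion is false for general graphs of bounded degree. Take $\sqrt n$ disjoint expanders of size $\sqrt n$ and $p_i=1/2$. At any sufficiently small fixed budget, most components are nearly unanimous, and the frontier is $\Theta(\sqrt n)$ on a whole interval.

### 3.2 From one allocation to a lottery

The lower bound in (4) rests on the fact that a stable lottery nearly meets the quotas in most draws. The main work is the converse. A *rule* $\mathcal A$ assigns a possibly random allocation to each network with the given layout. It may be an exact optimizer or a heuristic.

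**Theorem 2** (Every rule yields a panel lottery). *For every $\Delta$ and $\varepsilon\in(0,1)$ there are integers $r=O_\Delta(\varepsilon^{-3})$, with $L2^{-r}\le\varepsilon$, and $\kappa=\exp\{O_\Delta(\varepsilon^{-3})\}$ such that the following holds for $n\ge n_0(\Delta,\varepsilon)$. For every rule $\mathcal A$ that meets the radius-$r$ quotas, there is a randomized choice of a $\kappa$-panel implementation $P_G$ with*

$$\mathbb E\,d_G(P_G)\le\mathbb E\,d_G(\mathcal A(G))+\varepsilon .\tag{5}$$

The construction has two stages. Before the lottery, delete a small fraction $\alpha$ of the links at random and assign people to panels at random. In each draw, rematch the freed stubs, apply $\mathcal A$ to this fictitious network, and adjust the decisions one at a time so that each panel becomes independent with the prescribed probabilities.

The fictitious network shares most links with the true one, so its allocation is good for both. The adjustment is small if each decision is hard to predict from the rest of its panel. The next statement supplies this. Call a rule *anonymous* if relabelling the network by a symmetry of the layout and of $\bar{\mathbf p}$ relabels its output in distribution.

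**Proposition 3** (Unpredictability). *Fix $r\ge1$ and $\alpha\in(0,1)$. Let $z$ be the output of an anonymous rule that meets the radius-$r$ quotas. Let $M$ be a uniformly random set of $m-\lfloor\alpha m\rfloor$ links of $G$, and let $R$ contain each vertex independently with probability $s>0$. Then*

$$\frac1n\,\mathbb E\,\big\|\mathbb E[z\mid M,R,z_R]-\bar{\mathbf p}\big\|_2^2\le\frac{80}{\alpha r}+\frac{324\,\Delta^{3r+1}s}{\alpha}+o(1),\tag{6}$$

*where the $o(1)$ term depends only on $\Delta$, $r$ and $\alpha$.*

The proof follows the observer's prediction as the links are revealed in random order. The prediction is a bounded martingale, so at some time the links have bounded total influence on a typical person's prediction. The boundary of some ball around that person then has little influence. The revealed decisions carry only about $sn$ bits, so this boundary can be rewired almost freely. Rewiring can exchange two people of the same type, who must therefore have nearly equal predictions. The quotas force the common prediction to be $\bar p_i$. Appendix B.2 gives the details.

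### 3.3 Small-world networks

The fixed part of the network need not consist of small households. It can be a cycle or a grid, with any placement of the probabilities, and the links then act as random shortcuts.

**Corollary 4** (Planar networks with shortcuts). *Replace condition 1 of Definition 1 by planarity of $H$. Then Theorem 1 holds with some $\kappa=\kappa(\Delta,\varepsilon)$ and with $e^*$ replaced by $\inf\{e\ge0:K_{G,\mathbf p}(e)\le\sqrt n\}$.*

## 4 Computation and fixed capacities

**Computing a certified lottery.** The adjustment in Theorem 2 uses conditional probabilities that may be hard to compute. For the variance guarantee they are unnecessary. Once a small adjustment is known to exist, a convex program can find one.

**Proposition 5** (Reduction to single allocations). *In the setting of Theorem 2, assume $s_{\mathbf p}^2\ge1$. With $n^7$ calls to $\mathcal A$ and one semidefinite program of polynomial size, one obtains an explicit implementation that satisfies (5) and always has $\Lambda\le\kappa+2$.*

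Any improvement in partitioning random networks under quotas therefore transfers to stable lotteries. The certificate is a constraint of the program, so it remains valid when the supplied network is not random.

**A fixed number of places.** Panels can also be made to respect a capacity and group quotas. This step works on every graph.

**Proposition 6** (Exact capacity). *Let $Z$ follow a $\kappa$-panel implementation, let $\sum_ip_i=K_0$ be an integer, and partition $V$ into $g$ groups. Then $Z$ can be coupled with a vector $Z'$ that has marginals $\mathbf p$, always selects exactly $K_0$ people, and keeps every group count within one of its expectation. The vector $Z'$ satisfies (3) with $2g\kappa$ in place of $\kappa$, and*

$$\mathbb E\|Z-Z'\|_1\le\sqrt{g\kappa\,n\log(2n+4)} .$$

By (2), the added disagreement tends to zero for fixed $g$. Lotteries with exactly $K_0$ places thus have the same threshold $e^*$ as unrestricted lotteries.

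## 5 Random regular graphs

Let $G$ be a uniformly random simple $d$-regular graph with $d\ge3$ fixed, and let every $p_i$ equal a fixed $p\in(0,1)$. The floor is zero, so excess equals disagreement. The statements of this section hold with probability tending to one.

### 5.1 The whole frontier

For $x\in\{0,1/n,\dots,1\}$, let $h_G(x)$ be the least $d_G(z)$ among allocations that serve $xn$ people. This is the isoperimetric profile of $G$. For random variables $X$ on the same grid, put

$$\mathcal V_G(e)=\min\{\operatorname{Var}X:\ \mathbb EX=p,\ \mathbb E\,h_G(X)\le e\}.$$

**Theorem 7** (The profile determines the frontier). *We have $e^*=h_G(\lfloor pn\rfloor/n)+o(1)$. For every $\varepsilon>0$ there is $\kappa=\kappa(d,\varepsilon)$ such that, simultaneously for all $e\ge0$,*

$$K_{G,\mathbf p}(e+\varepsilon)-\kappa\ \le\ \frac{n\,\mathcal V_G(e)}{p(1-p)}\ \le\ K_{G,\mathbf p}(e).\tag{7}$$

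The optimization over distributions on $2^n$ allocations reduces to the choice of one random number, the fraction served. Below the threshold, a nearly optimal lottery draws this fraction first and then uses panels.

### 5.2 Blocks and Gaussian rounding fall short

Now let $p=1/2$ and let $n$ be even. The Gaussian design of Anonymous (2026) takes the signs of a centred normal vector with correlation matrix $Q\preceq\kappa I$.

**Proposition 8** (Limits of the two constructions). *Fix any $\kappa$. Every implementation by independent blocks of size at most $\kappa$ has $d_G\ge\frac12-\frac1d-o(1)$. Every Gaussian design with cap $\kappa$ has $d_G\ge\frac12-\frac2{\pi\sqrt d}-\frac1d-o(1)$.*

Dembo et al. (2017, Theorem 1.5 of the arXiv version) proved that $h_G(1/2)=\frac12-(\mathsf P_*+o_d(1))/\sqrt d$, where $o_d(1)\to0$ as $d\to\infty$. Here $\mathsf P_*$ is the Parisi constant, numerically $0.7632$. Table 1 compares the resulting gains. The gaps persist however large the fixed cap is.

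*Table 1: Reduction in disagreement relative to independent draws, under an arbitrarily large fixed cap, to leading order in $d$.*

| Implementation | Reduction | Share of the optimum |
|---|---|---|
| Bounded blocks | at most $1/d$ | tends to 0 |
| Gaussian design | at most $0.6366/\sqrt d$ | at most about 83% |
| Panels | $0.7632/\sqrt d$ | 100% |

Theorem 1 also has a consequence that does not mention lotteries.

**Corollary 9** (Many distant near-optima). *For every $d\ge3$ and $\varepsilon\in(0,1)$ there is $c>0$ such that $G$ has $\exp(cn)$ bisections with $d_G\le h_G(1/2)+\varepsilon$, any two of which agree on between $(\frac12-\varepsilon)n$ and $(\frac12+\varepsilon)n$ vertices.*

## 6 Related work

The frontier, the block-sign bound and the form of (3) are taken from Anonymous (2026). Cluster randomization (Ugander et al., 2013) and covariance design with Gaussian rounding (Thiyageswaran et al., 2026; Borusyak et al., 2026) are the established constructions. Hutchcroft et al. (2026) and Peretz & Kraizberg (2026) relate coordination by local rules to the amenability of the network. El Alaoui et al. (2023) give local rules that approach the minimum bisection to leading order at large degree, under a no-overlap-gap assumption. Theorem 1 holds at every degree without such an assumption. The proof of Theorem 2 also applies to any bounded edge cost, including that of independent sets, for which local rules are far from optimal (Rahman & Virág, 2017).

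Redrawing part of a random instance to obtain different near-optima is an idea of Chatterjee (2009). Chen & Panchenko (2018) obtain exponentially many nearly orthogonal near-optima in diluted spin glasses of large connectivity. Chen et al. (2024) prove that the overlap vanishes in diluted models with symmetric random couplings. These results compare solutions of particular optimization problems. Proposition 3 covers every anonymous rule with quotas and allows a linear number of its decisions to be observed, which is what yields a bounded cap.

Revealing a sparse random set of coordinates is familiar from Montanari (2008), and our boundary argument is in the spirit of endogeny (Aldous & Bandyopadhyay, 2005). Concentration from a cover by independent sets is due to Hoeffding (1963) and Janson (2004). The sequential coupling follows Marton (1986).

## 7 Conclusion

On a random network, a lottery with exact marginals and certified tails can coordinate almost as well as the best single allocation with local quotas. Any fixed improvement on that allocation forces fluctuations of order $n$. Several questions remain. The theorem does not describe the window around $e^*$, and so it does not settle exact zero excess when $e^*$ tends to zero. Our bound on $\kappa$ is far above practical caps, and we do not know whether it can be made polynomial in $1/\varepsilon$. Proposition 5 certifies variance but not tails, and we give no efficient method for finding the best single allocation.

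## AI USE STATEMENT

This paper, including its proofs, was produced by a generative AI system. It reports no experiments.

## GUIDE TO THE APPENDIX

| Main text | Statement | Appendix |
|---|---|---|
| Section 2 | panel bounds (3) and two standard tools | A |
| Section 3 | Proposition 3 | B.2 |
| Section 3 | Theorem 2 | B.3 |
| Section 3 | Theorem 1 | B.1, B.4 |
| Section 3 | Corollary 4 | B.5 |
| Section 4 | Propositions 5 and 6 | C |
| Section 5 | Theorem 7, Proposition 8, Corollary 9 | D |

## A FACTS FROM SECTION 2 AND STANDARD TOOLS

**The panel bounds.** Hölder's inequality across the $\kappa$ panels and independence within each give

$$\log\mathbb E\exp(\theta T_a)\le\frac1\kappa\sum_i\log\mathbb E\exp\{\kappa\theta a_i(Z_i-p_i)\}\le\frac{\kappa\theta^2S_a}{2(1-\kappa|\theta|\|a\|_\infty/3)}\tag{8}$$

for $|\theta|<3/(\kappa\|a\|_\infty)$. The last step is the scalar Bernstein bound. Letting $\theta\to0$ gives the variance bound in (3), and Chernoff's method gives the tail.

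**Lemma 10** (Bounded differences). *(a) Suppose a function $f$ of the network changes by at most $C$ when two stubs of the same colour are transposed. Then $\mathbb P\{|f-\mathbb Ef|>u\}\le2\exp\{-u^2/(2mC^2)\}$.*

*(b) Suppose a function of a uniformly random $k$-subset of an $m$-set changes by at most $C$ when one element is exchanged. Then its variance is at most $mC^2$.*

*Proof.* Reveal the partners of the stubs, or the elements of the subset, one at a time. A transposition gives a bijection between the completions that follow two different outcomes of a step. Each martingale increment is therefore at most $C$ in absolute value. Azuma's inequality gives (a), and orthogonality of the increments gives (b). □

**Lemma 11** (Efron–Stein without replacement). *Let $F_1,\dots,F_q$ be finite sets of size at least $4q^2$. Let $x$ be uniform among the vectors in $\prod_hF_h$ with distinct coordinates, and let $x_{-h}$ omit coordinate $h$. Then every $f$ satisfies $\operatorname{Var}f\le2\sum_h\mathbb E\operatorname{Var}(f\mid x_{-h})$.*

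*Proof.* Centre $f$ and extend it by zero to the whole product, where it still has mean zero. Fix $x_{-h}$ with distinct coordinates. Let $\theta\le1/(4q)$ be the share of $F_h$ that they occupy, and let $\mu=\mathbb E[f\mid x_{-h}]$. The variance of the extension in coordinate $h$ is at most its mean square distance from $\mu$, which is $(1-\theta)\operatorname{Var}(f\mid x_{-h})+\theta\mu^2$. If $x_{-h}$ has a repeated coordinate, that variance is zero. Apply the Efron–Stein inequality on the product and divide by the probability of distinct coordinates:

$$\mathbb Ef^2\le\sum_h\mathbb E\Big[\operatorname{Var}(f\mid x_{-h})+\frac\theta{1-\theta}\mu^2\Big]\le\sum_h\mathbb E\operatorname{Var}(f\mid x_{-h})+\frac13\mathbb Ef^2 .\qquad\square$$

## B PROOFS FOR SECTION 3

### B.1 Stable lotteries nearly meet the quotas

The inequalities in this subsection hold for every realization of $G$. There are at most $\exp(\Delta^{O(r)})$ possible $r$-types. Hence $|\mathcal C_r|=O(1)$ for fixed $r$, and $|\mathcal C_{r_n}|=n^{o(1)}$.

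Any allocation can be made to meet the quotas by changing, in each class, as many decisions as its count differs from the quota. By (2),

$$D_r(G)\le d_G(z)+L\Big(\frac1n\sum_{C\in\mathcal C_r}\Big|\sum_{i\in C}(z_i-p_i)\Big|+2^{-r}+\frac{|\mathcal C_r|}n\Big).\tag{9}$$

For fixed $r$ and large $n$, the partition $\mathcal C_{r_n}$ refines $\mathcal C_r$. Applying (9) to a minimizer for $D_{r_n}$ gives

$$D_r(G)\le D_{r_n}(G)+L2^{-r}+o(1).\tag{10}$$

Now let $P$ be any implementation. Averaging $\operatorname{Var}(T_a)$ over independent signs, one for each class, gives the block-sign bound

$$\sum_{C\in\mathcal C_r}\operatorname{Var}\Big(\sum_{i\in C}Z_i\Big)\le s_{\mathbf p}^2\Lambda(P)\le n\Lambda(P).$$

Take expectations in (9) and use the Cauchy–Schwarz inequality:

$$D_r(G)\le d_G(P)+L\Big(\sqrt{|\mathcal C_r|\Lambda(P)/n}+2^{-r}+\frac{|\mathcal C_r|}n\Big).\tag{11}$$

### B.2 Proof of Proposition 3

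Put $b=\Delta^{3r+1}$, $y=z-\bar{\mathbf p}\in[-1,1]^n$ and $Y=(R,z_R)$. Implied constants depend only on $\Delta$, $r$ and $\alpha$. Let $\Gamma$ be the group of permutations of vertices and stubs that preserve $H$, the attachment and colours of the stubs, and $\bar{\mathbf p}$. By anonymity, the law of $(G,z)$ is invariant under $\Gamma$.

List the links in an independent uniformly random order $\ell_1,\dots,\ell_m$, and let $M_k=\{\ell_1,\dots,\ell_k\}$. For a set $M$ of $k$ disjoint links and a possible value $w$ of $Y$, define

$$\rho(M,w)=\frac{\mathbb P(M_k=M,\ Y=w)}{\mathbb P(M_k=M)\,\mathbb P(Y=w)},\qquad u(M,w)=\mathbb E[y\mid M_k=M,\ Y=w],$$

with $u=0$ where $\rho=0$. Put $\varphi=\sqrt\rho$ and $\psi_i=\varphi u_i$. For a link $\ell\in M$, write

$$\nabla_\ell f(M,w)=f(M,w)-f(M\setminus\{\ell\},w).$$

Let $\mathbb E_0$ denote expectation when $Y$ and $(\ell_1,\dots,\ell_m)$ keep their laws but are independent.

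With $k_0=m-\lfloor\alpha m\rfloor$, we must bound $\mathbb E\|u(M_{k_0},Y)\|_2^2$.

#### B.2.1 A time at which the links have little influence

Given $M_k$, the order of its links is uniform and independent of $(z,Y)$. Hence $u^{(k)}=u(M_k,Y)$ is a martingale for the filtration generated by $Y,\ell_1,\dots,\ell_k$. For the same reason, $\rho_k=\rho(M_k,Y)$ is the density of the true law with respect to the independent law on this filtration. Orthogonality of martingale increments gives

$$\sum_{k=1}^m\mathbb E\|u^{(k)}-u^{(k-1)}\|_2^2\le n .$$

Next use $(\sqrt x-\sqrt{x'})^2\le x\log(x/x')-x+x'$ with $x=\rho_k$ and $x'=\rho_{k-1}$. The expectations telescope:

$$\sum_{k=1}^m\mathbb E_0\big(\sqrt{\rho_k}-\sqrt{\rho_{k-1}}\big)^2\le\mathbb E\log\rho_m\le sn .$$

For the last step, $\mathbb E\log\rho_m$ is the mutual information between $G$ and $Y$. Since $R$ is independent of $G$, it is at most the entropy of $z_R$ given $R$, which is at most $sn\log2$.

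Define the total influences, evaluated at $(M_k,Y)$, by

$$\mathcal I=\mathbb E\sum_i\sum_{\ell\in M_k}(\nabla_\ell u_i)^2,\qquad\mathcal J=\mathbb E_0\sum_{\ell\in M_k}(\nabla_\ell\varphi)^2 .$$

Under both laws, $\ell_k$ is uniform in $M_k$ given $(M_k,Y)$. Thus $\mathcal I$ and $\mathcal J$ equal $k$ times the $k$-th terms of the two sums above. The sum of $\mathcal I/n+\mathcal J/(sn)$ over all $k$ is therefore at most $2m$. For large $n$, some $k$ with $k_0<k\le k_0+\lfloor\alpha m/2\rfloor$ satisfies

$$\mathcal I\le5n/\alpha,\qquad\mathcal J\le5sn/\alpha .\tag{12}$$

Fix this $k$. Since $\mathbb E\|u^{(k_0)}\|_2^2\le\mathbb E\|u^{(k)}\|_2^2$, it suffices to treat $u=u^{(k)}$. From now on write $M=M_k$.

#### B.2.2 A radius at which the boundary has little influence

Unless stated otherwise, balls are now taken in $H$ together with $M$. Let $\partial_t(i)$ be the set of links of $M$ with exactly one stub in $B_t(i)$. For each $i$, these sets are disjoint as $t$ varies. Hence some deterministic $t\in\{0,\dots,r\}$ satisfies

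$$\mathbb E\sum_i\sum_{\ell\in\partial_t(i)}(\nabla_\ell u_i)^2\le\mathcal I/r .\tag{13}$$

Fix this $t$, and write $B(i)$ and $\partial(i)$. Because $j\in B(i)$ exactly when $i\in B(j)$, each link lies in $\partial(i)$ for at most $2b$ vertices $i$.

The *pattern* of $i$ is the isomorphism class of the rooted ball $B(i)$. It records the household edges, coloured stubs, internal links and values of $\bar{\mathbf p}$, and also which stubs are unmatched. There are $O(1)$ patterns. Write $i\sim j$ for equal patterns, and let $N_i$ be the number of $j\sim i$. Let $\bar u$ be obtained by averaging $u$ over each pattern class. Then

$$\|u\|_2^2=\|\bar u\|_2^2+\frac12\sum_{i\sim j}\frac{(u_i-u_j)^2}{N_i},\tag{14}$$

where the sum is over ordered pairs. We bound the second term first.

#### B.2.3 Exchanging two balls

Fix $i\sim j$ such that $B(i)$ and $B(j)$ are disjoint and no link of $M$ joins them. Each link in $\partial(i)\cup\partial(j)$ has an *inner* stub in one of the balls and a partner outside both. There are $q\le2\Delta b$ inner stubs.

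Keep all other links fixed. The *pool* of an inner stub consists of the stubs of the paired colour that lie outside both balls and are not used by those other links. The *fibre* of $M$ consists of all ways to give the inner stubs distinct partners from their pools.

Throughout a fibre, the two balls, their patterns and their inner stubs stay the same. For fixed $(i,j)$, different fibres are therefore disjoint. The probability of a value of $M$ is proportional to its number of completions, which depends only on the number of unmatched stubs of each colour. Under $\mathbb E_0$, conditionally on $Y$ and the fibre, $M$ is thus uniform on the fibre.

Call the pair $(i,j)$ *good* if, in addition:

- both balls avoid $R$;
- every pool has at least $\sqrt n$ stubs;
- the minimum $N_0$ of $N_i$ over the fibre is at least $\sqrt n$.

Goodness depends only on $Y$ and the fibre. Two members of a fibre differ in $O(1)$ links, and hence in the patterns of $O(1)$ vertices. For good pairs and large $n$, we therefore have $N_0\le N_i\le2N_0$ on the fibre.

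Condition on $Y$ and a good fibre. Let $\gamma\in\Gamma$ act by a pattern isomorphism from $B(i)$ to $B(j)$, by its inverse on $B(j)$, and by the identity elsewhere. It permutes the fibre. It also fixes every vertex of $R$, so invariance of the law of $(G,z)$ gives

$$\rho(\gamma M,Y)=\rho(M,Y),\qquad u_j(\gamma M,Y)=u_i(M,Y).$$

Thus $\psi_i$ and $\psi_j$ have the same distribution on the fibre. With $\mathbb E'$ and $\operatorname{Var}'$ referring to the uniform law on the fibre,

$$\mathbb E'(\psi_i-\psi_j)^2\le4\operatorname{Var}'\psi_i\le8\,\mathbb E'\sum_{\ell\in\partial(i)\cup\partial(j)}(\nabla_\ell\psi_i)^2 .\tag{15}$$

The second step is Lemma 11. We bounded each conditional variance by the mean square distance from $\psi_i(M\setminus\{\ell\},Y)$, which does not depend on the partner being redrawn.

Since $|u_i|\le1$,

$$(\psi_i-\psi_j)^2=\rho\,(u_i-u_j)^2,\qquad(\nabla_\ell\psi_i)^2\le2\rho\,(\nabla_\ell u_i)^2+2(\nabla_\ell\varphi)^2 .$$

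Divide (15) by $N_0$, use $1/N_i\le1/N_0\le2/N_i$, average under $\mathbb E_0$, and sum over pairs. The factor $\rho$ converts $\mathbb E_0$ into $\mathbb E$, so

$$\mathbb E\sum_{\text{good}}\frac{(u_i-u_j)^2}{N_i}\le32\,\mathbb E_0\sum_{\text{good}}\frac1{N_i}\sum_{\ell\in\partial(i)\cup\partial(j)}\big\{\rho\,(\nabla_\ell u_i)^2+(\nabla_\ell\varphi)^2\big\}.$$

The expectation on the right has three parts.

1. The terms $\rho(\nabla_\ell u_i)^2$ with $\ell\in\partial(i)$ contribute at most $\mathcal I/r$. This follows from $\sum_{j\sim i}1/N_i=1$ and (13).
2. The terms $\rho(\nabla_\ell u_i)^2$ with $\ell\in\partial(j)$ contribute at most $2b\,\mathcal I/\sqrt n$. Each link lies in at most $2b$ boundaries, and $N_i\ge\sqrt n$.
3. The terms $(\nabla_\ell\varphi)^2$ contribute at most $4b\,\mathcal J$. Sum first over $j$ when $\ell\in\partial(i)$, and over $i$ when $\ell\in\partial(j)$, using $N_i=N_j$.

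By (12),

$$\frac12\,\mathbb E\sum_{\text{good}}\frac{(u_i-u_j)^2}{N_i}\le\Big(\frac{80}{\alpha r}+\frac{320\,bs}\alpha+o(1)\Big)n .\tag{16}$$

#### B.2.4 The remaining pairs

Give each pair $i\sim j$ the weight $1/N_i$, so that the total weight is $n$. For large $n$, a pair that is not good falls into one of four cases.

1. $N_i\le2\sqrt n$. There are $O(1)$ patterns, so these pairs weigh $O(\sqrt n)$.
2. $N_i>2\sqrt n$, and the two balls meet or are linked. Each $i$ has $O(1)$ such $j$, so these pairs weigh $O(\sqrt n)$.
3. Some colour has fewer than $2\sqrt n$ unmatched stubs. The omitted links form a uniform sample of at least $\alpha m/2-1$ links, and each colour occurs in at least $n/(2\Delta)$ links. By Chebyshev's inequality, this case has probability $o(1)$.
4. One of the balls meets $R$. Since $R$ is independent of $M$, these pairs have expected weight at most $2bsn$.

As $(u_i-u_j)^2\le4$, all these pairs add at most $4bsn+o(n)$ to the expectation of (14).

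#### B.2.5 The quotas remove the local part

Let $\bar y$ be obtained by averaging $y$ over each pattern class. The classes are determined by $M$, so $\bar u=\mathbb E[\bar y\mid M,Y]$. Let $X_\tau$ be the sum of $y_i$ over the vertices with pattern $\tau$. Since $|\bar y_i|\le1$,

$$\mathbb E\|\bar u\|_2^2\le\mathbb E\|\bar y\|_1=\sum_\tau\mathbb E|X_\tau| .$$

Condition on $(G,z)$, so that $M$ is a uniform $k$-subset of the links. Because $t\le r$, the pattern of $i$ is determined by its radius-$r$ ball in $G$ and by which links touching that ball belong to $M$. The probability that $i$ has pattern $\tau$ is therefore constant on each $C\in\mathcal C_r$. The quotas give $|\sum_{i\in C}y_i|<1$, so the conditional mean of $X_\tau$ is $O(1)$.

Exchanging one link of $M$ changes $O(1)$ patterns. By Lemma 10(b), the conditional variance of $X_\tau$ is $O(n)$. Hence $\mathbb E\|\bar u\|_2^2=O(\sqrt n)$. Together with (14), (16) and Appendix B.2.4, this proves (6). □

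### B.3 Proof of Theorem 2

Set

$$\alpha=\frac\varepsilon4,\qquad\delta=\frac\varepsilon{8L},\qquad r=\Big\lceil\frac{320}{\alpha\delta^2}\Big\rceil,\qquad\kappa=\Big\lceil\frac{1296\,\Delta^{3r+1}}{\alpha\delta^2}\Big\rceil .$$

Then $2^{-r}\le\delta$. With $s=1/\kappa$, the right side of (6) is at most $\delta^2$ for large $n$.

Replace $\mathcal A(G)$ by $\gamma^{-1}\mathcal A(\gamma G)$ for a uniform $\gamma\in\Gamma$. This makes the rule anonymous and preserves its quotas and its expected disagreement.

Let $M$ be a uniform set of $m-\lfloor\alpha m\rfloor$ links of $G$. Let $G'$ be a fresh uniform completion of $M$, and put $z=\mathcal A(G')$. Then $(G',M)$ has the same law as $(G,M)$, so Proposition 3 applies to $z$ and $M$. Moreover $d_G(z)\le d_{G'}(z)+\alpha$.

Assign the vertices independently and uniformly to $\kappa$ panels, and call the assignment $\Pi$. Let $\pi_i$ be the conditional probability that $z_i=1$ given $M$, $\Pi$ and the values $z_j$ for $j<i$ in the panel of $i$. With fresh independent uniforms $\xi_i$ on $[0,1]$, put

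$$U_i=\begin{cases}\pi_i\xi_i,&z_i=1,\\ \pi_i+(1-\pi_i)\xi_i,&z_i=0,\end{cases}\qquad Z_i=\mathbb I\{U_i\le p_i\}.$$

Given $M$, $\Pi$ and the earlier pairs $(z_j,\xi_j)$ of its panel, $U_i$ is uniform. Conditionally on $(M,\Pi)$, the $U_i$ within each panel are therefore independent uniforms. Let $P_G$ be the conditional law of $Z$ given $(M,\Pi)$. It is a $\kappa$-panel implementation with marginals exactly $\mathbf p$, and it is unchanged by further conditioning on $G$.

Almost surely $z_i=\mathbb I\{U_i\le\pi_i\}$, so $\mathbb P(Z_i\ne z_i)=\mathbb E|\pi_i-p_i|$. The set of other members of the panel of $i$ has the law of $R$ conditioned on $i\notin R$. Write $u=\mathbb E[z\mid M,R,z_R]-\bar{\mathbf p}$. By Jensen's inequality,

$$\mathbb E|\pi_i-\bar p_i|\le\mathbb E\big[\,|u_i|\ \big|\ i\notin R\,\big]\le2\,\mathbb E|u_i| .$$

Proposition 3 and the Cauchy–Schwarz inequality now give

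$$\mathbb E\|Z-z\|_1\le(2\delta+2^{-r})n\le3\delta n .\tag{17}$$

By (2), $\mathbb E\,d_G(P_G)\le\mathbb E\,d_G(\mathcal A(G))+\alpha+3L\delta$, and $\alpha+3L\delta=5\varepsilon/8$. □

### B.4 Proof of Theorem 1

Let $\eta=\varepsilon/8$, and take $r$ and $\kappa$ from Theorem 2 at accuracy $\eta$. Let $F(G)$ be the least $d_G(P)$ over $\kappa$-panel implementations. Applying Theorem 2 to a rule that attains $D_r$ gives $\mathbb EF\le\mathbb ED_r+\eta$.

Transposing two stubs changes at most two links. This changes $F$ by at most $2/W$, because the set of panel implementations does not depend on $G$. It also changes the $r$-types of only $O(1)$ vertices. An allocation that meets the old quotas thus meets the new ones after $O(1)$ changes, and $D_r$ changes by $O(1/n)$. By Lemma 10(a), with probability at least $1-\exp(-cn)$,

$$F(G)\le D_r(G)+2\eta .\tag{18}$$

Assume (18) from now on.

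*Upper bound.* By (10), $F\le D_{r_n}+3\eta+o(1)$. For large $n$, some $\kappa$-panel implementation therefore has excess at most $e^*+\varepsilon$.

*Lower bound.* Apply (11) at radius $r_n$ to a minimizer for $F$, which has $\Lambda\le\kappa$. Together with (18), this gives

$$D_{r_n}\le F+o(1)\le D_r+2\eta+o(1).$$

Let $P$ be any implementation with $e_G(P)\le e^*-\varepsilon$, that is, $d_G(P)\le D_{r_n}-\varepsilon$. Then (11) at radius $r$ gives

$$\varepsilon\le3\eta+o(1)+L\sqrt{|\mathcal C_r|\Lambda(P)/n}.$$

For large $n$, this yields $\Lambda(P)\ge\varepsilon^2n/(4L^2|\mathcal C_r|)$. Since $|\mathcal C_r|$ is bounded in terms of $\Delta$ and $\varepsilon$, decreasing $c$ completes the proof. □

### B.5 Proof of Corollary 4

By repeated use of the planar separator theorem (Lipton & Tarjan, 1980), one can delete at most $\varepsilon n/(16\Delta)$ edges of $H$ so that every component has size bounded in terms of $\Delta$ and $\varepsilon$. The resulting network $G^-$ satisfies Definition 1 with a larger constant. Each edge has excess in $[0,1]$, so $|e_G(P)-e_{G^-}(P)|\le\varepsilon/8$ for every $P$.

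Apply Theorem 1 to $G^-$ at accuracy $\varepsilon/8$, and let $e^-$ be its critical excess. Then $K_{G,\mathbf p}(e)\ge cn$ for $0\le e\le e^--\varepsilon/4$, and some $\kappa$-panel implementation has $e_G\le e^-+\varepsilon/4$. For large $n$, the infimum in the statement lies within $\varepsilon/4$ of $e^-$, which proves the claim. □

## C PROOFS FOR SECTION 4

### C.1 Proof of Proposition 5

Draw $M$ as in Appendix B.3. Run the symmetrized rule on $T=n^7$ independent completions of $M$, obtaining $z^1,\dots,z^T$. Over $x^1,\dots,x^T\in[0,1]^n$, minimize $T^{-1}\sum_t\|x^t-z^t\|_1$ subject to

$$\frac1T\sum_tx^t=\mathbf p,\qquad\frac1T\sum_t(x^t-\mathbf p)(x^t-\mathbf p)^\top\preceq\kappa\operatorname{diag}(v)+\frac1nI .\tag{19}$$

By a Schur complement this is a semidefinite program, and $x^t=\mathbf p$ is feasible.

The implementation picks $t$ uniformly and then draws independent decisions with probabilities $x^t$. Its marginals are $\mathbf p$, and its covariance is at most $(\kappa+1)\operatorname{diag}(v)+I/n$. Hence $\Lambda\le\kappa+2$. Its expected distance from the chosen $z^t$ equals the value of the program.

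To bound that value, attach to each $z^t$ a vector $Z^t$ as in Appendix B.3, using one assignment $\Pi$ for all $t$. Given $(M,\Pi)$, these vectors are independent draws from $P_G$. By Hoeffding's inequality, with probability $1-o(1)$ all their empirical first and second moments are within $n^{-3}$ of the true ones. Their empirical covariance is then at most $\kappa\operatorname{diag}(v)+I/n$.

Let $\hat{\mathbf p}$ be their empirical mean, and set

$$x_i^t=p_i+\lambda_i(Z_i^t-\hat p_i),\qquad\lambda_i=\min\Big\{1,\ \frac{p_i}{\hat p_i},\ \frac{1-p_i}{1-\hat p_i}\Big\},$$

omitting a ratio whose denominator is zero. These vectors lie in $[0,1]^n$. They satisfy (19), because $0\le\lambda_i\le1$ and the matrix bound is diagonal. For each $i$, the differences $x_i^t-Z_i^t$ all have the same sign, so their mean absolute value is $|p_i-\hat p_i|\le n^{-3}$.

The value of the program never exceeds $n$, so by (17) its expectation is at most $3\delta n+o(n)$. The last line of Appendix B.3 now gives (5). □

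### C.2 Proof of Proposition 6

We use four known facts. Here $\mathrm{KL}$ denotes relative entropy.

- Probabilities in $(0,1)$ with an integer sum are the marginals of some product of Bernoulli laws conditioned on that sum (Chen et al., 1994).
- Such a conditioned law is negatively associated (Joag-Dev & Proschan, 1983).
- A sum of independent Bernoulli variables with an integer mean has a mode at its mean (Darroch, 1964).
- A law $\nu$ and a product law $\pi$ on $\{0,1\}^q$ have a coupling with expected Hamming distance at most $\sqrt{q\,\mathrm{KL}(\nu\|\pi)/2}$ (Marton, 1986).

Set aside the coordinates with $p_i\in\{0,1\}$. Intersecting panels with groups divides the rest into at most $g\kappa$ cells. For a cell $A$, let $\mu_A=\sum_{i\in A}p_i$, and let $\pi_A$ be the product law of $Z_A$.

If $\mu_A$ is not an integer, add a dummy member with probability $\lceil\mu_A\rceil-\mu_A$. Take a product law $\tilde\pi$ whose conditioning on the sum $\lceil\mu_A\rceil$ has the required marginals, and call the conditioned law $\nu$. Multiplying all odds of $\tilde\pi$ by one factor does not change $\nu$. We may thus assume that the sum has mean $\lceil\mu_A\rceil$ under $\tilde\pi$, and the conditioning event then has probability at least $1/(n+2)$.

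Let $\pi$ be the product law with the marginals of $\nu$. The function $\log(\pi/\tilde\pi)$ is affine, so

$$\mathrm{KL}(\nu\|\pi)=\mathrm{KL}(\nu\|\tilde\pi)-\mathrm{KL}(\pi\|\tilde\pi)\le\log(n+2).$$

Dropping the dummy gives a law $\nu_A$ with $\mathrm{KL}(\nu_A\|\pi_A)\le\log(n+2)$. Its count takes only the values $\lfloor\mu_A\rfloor$ and $\lceil\mu_A\rceil$. Conditioning on the count raises the relative entropy by at most $\log2$ on average.

Lay intervals of lengths $\mu_A$ end to end, group by group. For an independent uniform $U$, let $N_A$ be the number of points of $U+\mathbb Z$ in the interval of $A$. Each $N_A$ has the law of the count under $\nu_A$. Together with the deterministic coordinates, these numbers give the total $K_0$ and the required group counts.

Given the $N_A$, draw $Z'_A$ from $Z_A$ through an optimal coupling of $\pi_A$ with $\nu_A$ conditioned on the count $N_A$. Then $Z'_A$ has law $\nu_A$, and

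$$\mathbb E\|Z-Z'\|_1\le\sum_A\sqrt{|A|\log(2n+4)/2}\le\sqrt{g\kappa\,n\log(2n+4)} .$$

Finally, given $a$, split each cell according to the sign of $a_i$. On each part, negative association bounds the moment generating function by that of independent decisions. Hölder's inequality across the parts gives (8) with $2g\kappa$ in place of $\kappa$. □

## D PROOFS FOR SECTION 5

Take single-person households, one colour and $d$ stubs at each vertex. The network is simple with probability bounded away from zero, and it is then uniform among simple $d$-regular graphs (Bollobás, 1980). Theorem 1 therefore applies.

Exploring a ball link by link shows that $B_{r_n}(i)$ contains a cycle with probability $O(d^{2r_n+2}/n)$. We may thus assume that it induces a tree for all but $o(n)$ vertices $i$.

### D.1 Proof of Theorem 7

For constant probabilities $x$, one class of $\mathcal C_{r_n}$ contains all but $o(n)$ vertices. An allocation can therefore be moved between meeting the quotas and serving $\lfloor xn\rfloor$ people by $o(n)$ changes, in either direction. By (2), the critical excess is $h_G(\lfloor xn\rfloor/n)+o(1)$, uniformly in $x$.

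For the right inequality in (7), let $d_G(P)\le e$ and $X=n^{-1}\sum_iZ_i$. Then $\mathbb EX=p$ and $\mathbb E\,h_G(X)\le e$. The all-ones aggregate gives $\Lambda(P)\ge n\operatorname{Var}X/\{p(1-p)\}$.

For the left inequality, apply Theorem 1 at accuracy $\varepsilon/2$ to every grid value $x\in(0,1)$. The failure probabilities are exponentially small, so a union bound applies. We obtain $\kappa$-panel implementations $P_x$ with constant marginals $x$ and $d_G(P_x)\le h_G(x)+\varepsilon$. For $x\in\{0,1\}$, use the constant allocation.

Draw $X$ attaining $\mathcal V_G(e)$, and then draw $Z$ from $P_X$. The marginals are $p$, and the disagreement is at most $e+\varepsilon$. For $\|a\|_\infty\le1$,

$$\operatorname{Var}(T_a)\le n^2\operatorname{Var}X+\kappa n\,\mathbb E[X(1-X)]\le n^2\mathcal V_G(e)+\kappa np(1-p).\qquad\square$$

### D.2 Proof of Proposition 8

*Blocks.* Split each block into its connected components. All but $o(n)$ vertices lie in components that are trees, so at most $n+o(n)$ of the $dn/2$ edges lie inside blocks. Every other edge disagrees with probability $1/2$.

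*Gaussian designs.* Put $J_{ij}=Q_{ij}/2$ on edges and $J_{ij}=0$ elsewhere, and let

$$\Theta=I+\operatorname{diag}\Big(\sum_jJ_{ij}^2\Big)-J .$$

This is a variant of the Bethe Hessian, and $\|\Theta\|\le1+d$. Its principal submatrix on any vertex set that induces a tree is positive semidefinite. To see this, root the tree and sum $2J_{ij}x_ix_j\le J_{ij}^2x_i^2+x_j^2$ over parents $i$ and children $j$.

Let $f$ be a polynomial within $\eta\le1$ of $\max\{-x,0\}$ on $[-1-d,1+d]$. The entry $f(\Theta)_{ii}$ is unchanged when $\Theta$ is restricted to the ball of radius $\deg f$ around $i$. It is thus at most $\eta$ when that ball induces a tree, and at most $d+2$ otherwise. The negative part $\Theta_-$ therefore has trace at most $2\eta n+o(n)$. Since $\eta$ is arbitrary, $\operatorname{tr}\Theta_-=o(n)$, uniformly in $Q$.

From $0\preceq Q\preceq\kappa I$ we obtain

$$n-\frac12\sum_{ij\in E}Q_{ij}^2=\operatorname{tr}(\Theta Q)\ge-\kappa\operatorname{tr}\Theta_-=-o(n).$$

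The edge average of $Q_{ij}^2$ is therefore at most $4/d+o(1)$, and that of $|Q_{ij}|$ is at most $2/\sqrt d+o(1)$. An edge disagrees with probability $\frac12-\frac1\pi\arcsin Q_{ij}$. The claim follows from $\arcsin x\le|x|+(\frac\pi2-1)x^2$ and $\frac4\pi(\frac\pi2-1)<1$. □

### D.3 Proof of Corollary 9

By Theorems 1 and 7, some $\kappa$-panel implementation has $d_G(P)\le h_G(1/2)+\varepsilon/4$. Call a draw *acceptable* if its disagreement is at most $h_G(1/2)+\varepsilon/2$ and its count is within $n^{2/3}$ of $n/2$. By Markov's inequality and (3), acceptable draws have probability at least $\varepsilon/10$ for large $n$.

The number of agreements with a fixed allocation is a linear aggregate with mean $n/2$. By (3), it deviates by more than $\varepsilon n/2$ with probability at most $2\exp(-c'n)$, where $c'>0$ depends only on $d$ and $\varepsilon$.

Take a maximal family of acceptable allocations whose pairwise agreements are within $\varepsilon n/2$ of $n/2$. By maximality, the deviation events of its members cover all acceptable draws. The family therefore has at least $(\varepsilon/20)\exp(c'n)$ members. Changing at most $n^{2/3}$ decisions in each makes it an exact bisection, at a cost of $o(1)$ in disagreement and $o(n)$ in agreements. □
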